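# Block Refinement: The Coarsest Lossless Encoding of Infinitely Wide Cells for Neural Architecture Search

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural predictor for neural architecture search (NAS) sees an architecture only through an encoding. The path encoding of BANANAS, like encodings based on graph neural networks, ignores the order of the nodes but assigns the same code to some different cells. The evidence that this does no harm has been empirical.

In this work, we determine exactly which cells can share a code. We study cells with operations on the nodes, where each operation is a fully connected layer with a tanh-like activation. They are trained by SGD with weight decay and separate step-size schedules for groups of layers, in the infinite-width feature-learning limit. We prove that two cells make the same predictions on every task if and only if a combinatorial procedure, *block refinement*, does not separate them. This remains true if the data and step sizes must be arbitrarily small. If they are unrestricted, every assignment of validation errors to the resulting classes occurs on some task. Deciding whether two cells are in the same class is as hard as graph isomorphism. In this model, therefore, the path encoding and every fixed level of the Weisfeiler–Leman hierarchy merge cells whose errors on some task are 0 and 1.

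## 1 Introduction

Many NAS algorithms train a few architectures and fit a model that predicts the validation error of the rest. The search space usually consists of *cells*, which are directed acyclic graphs (DAGs) labeled with operations. In NASBench-101 [3], each interior node applies an operation to the sum of its inputs.

White, Neiswanger and Savani [1] showed that the encoding of the cell matters a great deal. The adjacency matrix keeps all of the information, but it depends on an arbitrary numbering of the nodes. Their path encoding lists the sequences of operations along input-output paths. It needs no numbering, but it is not one-to-one. They proved that for sparse random cells it can be shortened to linear length while rarely discarding a path, and they pointed out that this does not show that the retained features predict validation error. The underlying question is what an encoding must keep in order to determine how a cell performs after training.

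We answer this question for infinitely wide cells with tanh-like activations, trained by SGD with weight decay and group-wise step sizes. One might expect that width averages away everything except local information, so that message passing would suffice. This is false. The edges of a cell have no parameters, so nodes with a common child share a neuron index, and training couples their neurons. Through this coupling, gradient descent can detect the entire isomorphism type of the graph of shared children.

**Our contributions.** All of the following results are for the model of Section 4.

- We define block refinement, and we prove that it separates two cells exactly when some task does.
- We characterize the validation error functions of a finite search space. They are exactly the functions that are constant on the classes of block refinement.
- We show that a lossless encoding that ignores node order cannot be computed in polynomial time unless graph isomorphism can. We also show that black-box NAS on $n$-node cells needs $2^{\Omega(n^2)}$ evaluations in the worst case.

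## 2 Societal Implications

This work is theoretical and introduces no system or dataset. It may help practitioners avoid training equivalent architectures twice. Our lower bounds use specially constructed tasks, and they do not show that existing predictors fail on natural data.

## 3 Related Work

White et al. [2] extended the truncation theorem of [1] to denser random cells. They also measured an average standard deviation in accuracy of 0.353% among NASBench-101 cells with the same path encoding, against 5.55% over all cells. The theorems in both papers count paths and do not involve training. Other predictors use graph neural networks [5] or Weisfeiler–Leman (WL) kernels [4]. Standard message passing is bounded by 1-WL [6, 7], and no fixed level of the WL hierarchy identifies all graphs [8].

We use the maximal update parametrization of Yang and Hu [10] and the master theorem of Yang [9]. Altrock and Dereich [11] construct the corresponding limit on a fixed DAG with trainable edges and show that it factors over the hidden layers. Our blocks play the role of those layers. Chen et al. [12] derive learning rates for DAGs from their paths. Fibration symmetries have been used to merge neurons within a given network [13]. These works do not determine which architectures can be told apart by training.

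Three ideas in our proof have earlier sources. Lovász [14] recovered finite structures from homomorphism counts. Random node identifiers are known to make graph neural networks universal [15]. Abbe and Sandon [16] made SGD simulate general computations by designing the network and its initialization. Here the network is given, the initialization is Gaussian, and we design the task.

## 4 Cell + Training Framework

A *cell* is a finite DAG with an input node and a different output node, in which every node lies on an input-output path. Let $A_{vu}=1$ if $u\to v$ is an edge, and $A_{vu}=0$ otherwise.

Each node $v$ other than the output carries one of $r$ operations, which determines its activation $\sigma_v$. Activations are *tanh-like*: they are odd and smooth with bounded derivatives, $\sigma'(0)=1$, and $\sigma^{(k)}(0)\ne0$ for every odd $k$. Examples are $\tanh$, $\arctan$ and $\sin$.

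**The network.** At width $m$, an input $x\in\mathbb R^d$ is processed by
$$z_{\rm in}=x,\qquad z_v=\sum_uA_{vu}h_u,\qquad a_v=W_vz_v,\qquad h_v=\sigma_v(a_v),\qquad f(x)=a_{\rm out}\in\mathbb R^d.$$
The entries of the initial matrices $W_v^0$ are independent centered Gaussians. Their variance is $1$ at the input, $1/m^2$ at the output, and $1/m$ elsewhere. We use the inner product $p^\top q/m$ on $\mathbb R^m$ and the standard one on $\mathbb R^d$. Adjoints $W^*$ and the maps $(p\otimes q)w=p\langle q,w\rangle$ refer to these inner products.

**Training.** Fix any weight decay $\lambda>0$. For an example $(x,y)$, let
$$\delta_{\rm out}=y-f(x),\qquad \delta_u=\sigma_u'(a_u)\sum_vA_{vu}W_v^*\delta_v,$$
where products of vectors are coordinatewise. A step of SGD on the squared loss is
$$W_v\leftarrow(1-\eta_v\lambda)W_v+\eta_v\sum_{\text{batch}}\delta_v\otimes z_v .$$

The *depth* of a node is its longest distance from the input, and its *height* is its shortest distance to the output. A *group* consists of all nodes with a given operation, depth and height. Output nodes form one more group, of depth $\infty$. A path meets each group at most once.

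A *task* consists of a dimension $d$, a finite sequence of batches, a step size $\eta\ge0$ for each step and group, and a validation set. It is *$\beta$-small* if all entries of its training data and all step sizes have absolute value at most $\beta$.

As $m\to\infty$, the prediction of a trained cell $G$ on $x$ converges almost surely to a deterministic vector $f_G(x)$ (Appendix A). The *validation error* of $G$ is the fraction of validation pairs $(x,y)$ with $\langle y,f_G(x)\rangle\le0$. An encoding is *lossless* if cells with the same code have the same validation error on every task.

## 5 Analysis of the Framework

Fix a finite search space $\mathcal A$, and consider all nodes of all of its cells together.

**Blocks.** Join two nodes if they have a common child. The connected components of this graph on the non-output nodes are the *blocks*. All parents of a node lie in one block. The block containing the parents of the output is the *output block*.

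Suppose that the nodes are colored. For each color $L$, let
$$S_L(u,u')=\sum_{v\in L}A_{vu}A_{vu'}$$
be the number of common children of that color. An *isomorphism* between blocks is a bijection that preserves the colors and every $S_L$. Two ordered pairs of nodes, each within a block, are in the same *orbit* if an isomorphism maps one to the other.

> **Algorithm 1: Block refinement**
>
> 1. Color each node by its group.
> 2. Split the colors of the non-output nodes $v$ according to
>    - (a) the orbit of $(v,v)$, and
>    - (b) the number of ordered pairs of parents of $v$ in each orbit, including pairs $(u,u)$.
> 3. Repeat step 2 until nothing changes.
>
> **Output:** $G\equiv H$ if the output blocks of $G$ and $H$ are isomorphic.

A coloring is *stable* if step 2 does not change it. Under a finer coloring, the orbits are also finer. By induction on the rounds, every stable coloring that refines the groups also refines the coloring of Algorithm 1.

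**Theorem 5.1 (informal).** *In the model of Section 4, two cells make the same predictions on every task if and only if $G\equiv H$. Inequivalent cells can be given arbitrary validation errors simultaneously.*

Appendix B contains the formal statement and the proof. An encoding is therefore lossless exactly when it separates inequivalent cells.

Equivalent cells need not be isomorphic. Given a Steiner triple system on 13 points, connect the input to one node per point, each point to the nodes of its triples, and each triple to the output. Use a single operation. Each point has six children, and any two points share exactly one, so the initial coloring is stable. The two non-isomorphic systems on 13 points therefore give equivalent cells.

## 6 Consequences for NAS

The results in this section are also for the model of Section 4. For a connected graph $X$ with at least one edge, let $G_X$ be the following cell with a single operation. The input feeds one node per vertex, each vertex feeds the nodes of its incident edges, and each edge node feeds the output.

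**Corollary 6.1.** *We have $G_X\equiv G_{X'}$ if and only if $X\cong X'$. Deciding $\equiv$ is polynomial-time equivalent to graph isomorphism. If some lossless, isomorphism-invariant encoding is computable in polynomial time, then graph isomorphism is in P.*

*Proof.* If $G_X\equiv G_{X'}$, then some edge nodes of the two cells share a color. By (b), the blocks of vertex nodes are isomorphic. Off the diagonal, $\sum_LS_L$ is the adjacency matrix, so $X\cong X'$. The converse is immediate.

Algorithm 1 has linearly many rounds. Each needs polynomially many isomorphism tests of colored, weighted graphs, and these reduce to graph isomorphism. Finally, an encoding as in the statement gives $G_X$ and $G_{X'}$ the same code exactly when $X\cong X'$. ∎

**Corollary 6.2.** *For every $k$, there are two cells that have the same paths with the same multiplicities, are not distinguished by $k$-WL, and have validation errors 0 and 1 on some task.*

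*Proof.* By [8], $k$-WL is equivalent to counting logic with $k+1$ variables, and for every $\ell$ there are non-isomorphic connected graphs $X,X'$ that agree on this logic with $\ell$ variables. A node of $G_X$ is specified by at most two vertices. Hence, for graphs of a given size, a sentence about $G_X$ translates into a sentence about $X$ with $O(k)$ variables. Take $\ell$ large enough. Each cell has $2|E(X)|$ paths, all with the same labels. Now apply Corollary 6.1 and Theorem 5.1. ∎

For $k=1$, the triangular prism and $K_{3,3}$ give such a pair, with 17 nodes per cell.

**Corollary 6.3.** *Consider a randomized algorithm that sees a task only through $Q$ queries of validation errors of $n$-node cells, and then returns a cell. There is a task on which some cell has error 0, but the returned cell has error 1 with probability at least $1-(Q+1)2^{-\binom{n-1}2}$.*

*Proof.* With one operation, there are $2^{\binom{n-1}2}$ cells containing the path $1\to2\to\dots\to n$. In these cells, depth identifies each node. If two are equivalent, their outputs have the same parents, and node $n-1$ has the same color in both. Applying (b) to nodes $n-1,n-2,\dots$ shows that all edges agree. So there are at least $2^{\binom{n-1}2}$ classes.

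Give a uniformly random class error 0 and all other classes error 1. The algorithm receives the same answers until it queries that class, and it names at most $Q+1$ classes. ∎

This applies in particular to BANANAS. Unlike the classical no-free-lunch theorem [17], it concerns objectives that arise from training networks.

## 7 Conclusion and Future Work

We identified the coarsest lossless encoding of infinitely wide cells with tanh-like operations on the nodes, trained with weight decay and group-wise step sizes. We also showed that it is the only constraint on their validation errors. Natural next steps are to treat ReLU, normalization and pooling, to use one step size for all groups, and to find conditions on the data under which short encodings are approximately lossless.

## References

[1] C. White, W. Neiswanger, Y. Savani. BANANAS: Bayesian optimization with neural architectures for neural architecture search. arXiv:1910.11858.

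[2] C. White, W. Neiswanger, S. Nolen, Y. Savani. A study on encodings for neural architecture search. NeurIPS, 2020.

[3] C. Ying et al. NAS-Bench-101: Towards reproducible neural architecture search. ICML, 2019.

[4] B. Ru, X. Wan, X. Dong, M. Osborne. Interpretable neural architecture search via Bayesian optimisation with Weisfeiler-Lehman kernels. ICLR, 2021.

[5] W. Wen et al. Neural predictor for neural architecture search. arXiv:1912.00848.

[6] K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? ICLR, 2019.

[7] C. Morris et al. Weisfeiler and Leman go neural: Higher-order graph neural networks. AAAI, 2019.

[8] J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. Combinatorica 12, 1992.

[9] G. Yang. Tensor Programs III: Neural matrix laws. arXiv:2009.10685.

[10] G. Yang, E. J. Hu. Feature learning in infinite-width neural networks. arXiv:2011.14522.

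[11] F. Altrock, S. Dereich. Maximal-update limits of neural networks: Operator representations, sample path regularity and uniform coupling bounds. arXiv:2612.28452.

[12] W. Chen, J. Wu, Z. Wang, B. Hanin. Principled architecture-aware scaling of hyperparameters. ICLR, 2024.

[13] P. Boldi, O. M. Velarde, H. A. Makse. M-fibration theory with applications to weighted graphs. arXiv:2608.25598.

[14] L. Lovász. Operations with structures. Acta Math. Acad. Sci. Hungar. 18, 1967.

[15] R. Abboud, İ. İ. Ceylan, M. Grohe, T. Lukasiewicz. The surprising power of graph neural networks with random node initialization. IJCAI, 2021.

[16] E. Abbe, C. Sandon. On the universality of deep learning. NeurIPS, 2020.

[17] D. Wolpert, W. Macready. No free lunch theorems for optimization. IEEE Trans. Evol. Comput. 1, 1997.

## A Preliminaries Continued

A *tensor program* starts from independent standard Gaussian vectors in $\mathbb R^m$ and independent matrices with i.i.d. $\mathcal N(0,1/m)$ entries. It can multiply a vector by a matrix or its transpose, apply a pseudo-Lipschitz function coordinatewise to earlier vectors and scalars, or average the coordinates of a vector.

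**Theorem A.1** ([9, Theorem 2.10 and Appendix E]; see also [10]). *Replace each vector of a tensor program by a random variable, as follows. Initial vectors become independent standard Gaussians, functions act pointwise, and averages become expectations. A product $Wq$ becomes*
$$X^{W,q}+\sum_p p\;\mathbb E\frac{\partial q}{\partial X^{W^\top,p}},$$
*where the sum is over earlier products $W^\top p$. The rule for $W^\top$ is symmetric. The variables $X$ are centered and jointly Gaussian, with $\mathbb E X^{W,q}X^{W,q'}=\mathbb E qq'$. The families belonging to different matrices, with $W$ and $W^\top$ counted as different, are independent of each other and of the initial variables. Then every scalar of the program converges almost surely to its replacement.*

Let $\mathcal H$ be the space of all these random variables, with $\langle p,q\rangle=\mathbb Epq$. Its elements have finite moments of all orders. The norms of the Gaussian matrices stay bounded, so they act on $\mathcal H$ as bounded operators, with the transposes as adjoints. Training at infinite width is thus given by the equations of Section 4, with $\mathcal H$ in place of $\mathbb R^m$.

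A *state* is a choice of the operators $W_v$ for all nodes of $\mathcal A$. The map $(a,g)\mapsto\sigma'(a)g$ is continuous in $L^2$, so a training step is continuous in the state, in operator norm.

The initial Gaussian vectors are $W^0_{\rm in}e_i$ and $W^{0*}_{\rm out}e_i$. We call them the *seeds* of the input and output coordinates.

## B Block Refinement Theory

**Theorem 5.1 (formal).** *Let $\mathcal A$ be a finite set of cells with tanh-like activations, trained as in Section 4 with $\lambda>0$.*

1. *For $G,H\in\mathcal A$ and $\beta>0$, the following are equivalent: (i) $G\equiv H$; (ii) $f_G=f_H$ on every task; (iii) $f_G=f_H$ on every $\beta$-small task.*
2. *A function $\mathcal A\to\{0,1/q,\dots,1\}$ is the validation error of a task with $q$ validation examples if and only if it is constant on the classes of $\equiv$.*

The statement has two limitations. The tasks in part 2 may need very large labels and step sizes, and their validation examples are chosen separately from their training examples. Also, we give no lower bound on the difference that a small task produces in part 1.

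We start with the direction (i) ⇒ (ii).

**Lemma B.1.** *If $G\equiv H$, then $f_G=f_H$ on every task.*

*Proof.* Number the training examples in order, and put the test input last. When example $i$ is processed,
$$W_v=\rho_v^iW_v^0+\sum_j\gamma_v^{ij}\,\delta_v^j\otimes z_v^j,$$
where the numbers $\rho$ and $\gamma$ depend only on the group of $v$. Let $X_v^i$ and $Y_v^i$ be the Gaussians attached to $W_v^0z_v^i$ and $W_v^{0*}\delta_v^i$. Theorem A.1 gives
$$a_v^i=\rho_v^iX_v^i+\sum_j\alpha_v^{ij}\delta_v^j,\qquad \alpha_v^{ij}=\rho_v^i\,\mathbb E\frac{\partial z_v^i}{\partial Y_v^j}+\gamma_v^{ij}\langle z_v^i,z_v^j\rangle,$$
$$W_v^*\delta_v^i=\rho_v^iY_v^i+\sum_j\zeta_v^{ij}z_v^j,\qquad \zeta_v^{ij}=\rho_v^i\,\mathbb E\frac{\partial \delta_v^i}{\partial X_v^j}+\gamma_v^{ij}\langle \delta_v^i,\delta_v^j\rangle .$$
At the input, the first line holds with derivative zero. At the output, both lines hold with $X$ and the derivative in $X$ omitted; the first follows by Gaussian integration by parts.

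Call the expectation and inner product in $\alpha_v^{ij}$ the *in-statistics* of $v$, and those in $\zeta_v^{ij}$ its *out-statistics*. We claim that, on the nodes of $G$ and $H$, they depend only on the color. We use induction over the examples, taking each forward pass by increasing depth and each backward pass by decreasing depth.

Suppose that the claim holds so far, and put $\tilde Y_u^i=\sum_vA_{vu}\rho_v^iY_v^i$. Then
$$\delta_u^i=\sigma_u'(a_u^i)\Big(\tilde Y_u^i+\sum_{j,L}\zeta_L^{ij}(S_Lh^j)_u\Big),\qquad 
\mathbb E\tilde Y_u^i\tilde Y_{u'}^j=\sum_L\rho_L^i\rho_L^j\langle\delta^i,\delta^j\rangle_L\,S_L(u,u'),$$
where a subscript $L$ denotes the common value on that color. So the variables $a,h,\delta$ of a block are functions of the Gaussians $X,\tilde Y$ of that block. Every isomorphism of blocks preserves these functions and the law of these Gaussians.

A new out-statistic at a non-output node therefore depends only on the orbit of $(v,v)$, and hence, by (a), only on the color. The new in-statistics are
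$$\sum_{u,u'}A_{vu}A_{vu'}\langle h_u^i,h_{u'}^j\rangle\qquad\text{and}\qquad\rho_v^j\sum_{u,u'}A_{vu}A_{vu'}\,\mathbb E\frac{\partial h_u^i}{\partial\tilde Y_{u'}^j}.$$
The inner products and expectations here depend only on the orbit of $(u,u')$, so (b) applies. At the two outputs, the sums agree because the output blocks are isomorphic. Hence the predictions $a^i_{\rm out}$ and the residuals $\delta^i_{\rm out}$ agree too, and the induction continues. ∎

**Programs.** For the converse, we first extract a set of exact instructions from SGD.

Let $c$ be a group and $I$ a set of groups of smaller depth. For $v\in c$, let $z_v^I(x)$ be the vector that reaches $v$ when all activations are replaced by the identity and all nodes outside $I\cup\{c\}$ are deleted. Let $a_v^I(x)=W_vz_v^I(x)$. From now on, $z_v(x)$ and $a_v(x)$ denote these linear functions when $I$ contains all groups of smaller depth. We call $a_{\rm out}(x)$ the *linear output*. Put $g_{\rm out}(y)=y$ and $g_u(y)=\sum_vW_v^*g_v(y)$, where $v$ ranges over the children of $u$ on shortest paths to the output.

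An *instruction* has a *pivot* group $c$, a set $I$, a *target* group in $I\cup\{c\}$, and an objective
$$\sum_{v\in c}\sum_j\big\langle g_v(y_j),\,P_j\big(a_v^I(x_1),\dots,a_v^I(x_n)\big)\big\rangle .$$
The $P_j$ are odd polynomials, which must be linear if $c$ is the output group. The instruction adds the gradient of the objective to the matrices of the target. This gradient is a sum of terms $p\otimes q$, which we call *links* with *read vector* $q$. A *program* is a finite sequence of instructions, run on all cells. When we give objectives below, we omit the sum over $v\in c$.

**Lemma B.2.** *The state after a program is a limit of states after tasks of a fixed shape, meaning a fixed dimension, number of steps and batch sizes.*

*Proof.* Training steps are continuous, so it suffices to approximate one instruction at a given state.

A step with input $0$ multiplies each group by $1-\eta\lambda$, which can be any number at most 1. Two such steps multiply each group by any positive number. A step with labels $y/\kappa$ and step size $\kappa$ on the target alone tends, as $\kappa\to0$, to adding the gradient of $\sum\langle y,f(x)\rangle$. We rescale the groups, take this step, and undo the rescaling. Constant factors are absorbed into the labels.

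We use three rescalings, and take their limits in the following order.

1. Multiply by $\epsilon_1\to0$ the groups outside $I\cup\{c\}$ whose depth is at most that of $c$. This deletes them.
2. Multiply the inputs by $\epsilon_2\to0$ and the pivot by $1/\epsilon_2$. The nodes in $I$ become linear. Their direct contributions to groups deeper than $c$ vanish, both in the network and in its gradient.
3. Multiply the groups deeper than $c$ by $\epsilon_3\to0$, and divide the labels by $\epsilon_3^{\,\mathrm{height}(c)}$. The factors $\sigma'$ in those groups tend to 1, and only shortest paths survive.

We obtain the gradient of any sum of terms $\langle g_v(y),\sigma(a_v^I(x))\rangle$, with $\sigma$ the identity if $c$ is the output group.

By polarization, an objective is a sum of terms $\langle g_v(y),a_v^I(x)^k\rangle$ with $k$ odd. As $\epsilon\to0$,
$$\frac1{\epsilon^k\sigma^{(k)}(0)}\sum_{j=0}^k(-1)^{k-j}\binom kj\sigma(j\epsilon a)\longrightarrow a^k .$$
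The derivatives in $a$ also converge, and they are dominated by a polynomial. So the gradients converge in $L^2$. ∎

**Lemma B.3.** *If $G$ and $H$ agree on all $\beta$-small tasks, then they have the same linear output after every program.*

*Proof.* Fix a shape, and multiply all inputs, including the test input, by $\tau$. Let $f^{[n]}$ be the prediction when each activation is replaced by its Taylor polynomial of degree $n$. It is a polynomial in $\tau$, the data and the step sizes.

We claim that $f-f^{[n]}=O(\tau^{\theta n})$ as $\tau\downarrow0$, with $\theta>0$ depending only on the shape and the cell. In the polynomial network, the pre-activations $\tilde a$ are $O(\tau)$ and the backward vectors $\tilde g$ are $O(1)$, in every $L^p$. At these arguments, replacing the Taylor polynomial or its derivative by $\sigma$ or $\sigma'$ costs $O(\tau^n)$. Errors then propagate linearly in $L^2$, except through the term
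$$\|(\sigma'(a)-\sigma'(\tilde a))\tilde g\|_2\le C\|a-\tilde a\|_2^{1/2}\|\tilde g\|_4 .$$
The exponent is halved a number of times that does not depend on $n$, which proves the claim.

So for $j<\theta n$, the coefficient of $\tau^j$ in $f_G^{[n]}-f_H^{[n]}$ vanishes on small tasks. It is a polynomial, so it vanishes on all tasks of this shape.

Now fix a program and scale its inputs by $\tau$. Its linear output on $\tau x$ is a polynomial in $\tau$, of degree at most $D$, say. Use the shape from Lemma B.2, and choose $n>D/\theta$ that also exceeds the degrees of all objectives. Lemma B.2 holds for the polynomial activations too, since their states lie in a fixed finite-dimensional space on which steps are continuous. Also, the linear output on $x$ is $\lim_{\epsilon\to0}f^{[n]}(\epsilon x)/\epsilon$. The approximating predictions are polynomials in $\tau$ of bounded degree, so convergence at sufficiently many values of $\tau$ gives convergence of their coefficients. The coefficients up to degree $D$ agree for $G$ and $H$. ∎

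**Fresh coordinates.** We identify a coordinate with its unit vector, and call it *fresh* if no instruction has used it. We take $d$ as large as needed. We will use three facts.

**(F1)** If $q$ changes sign when a set of seeds does, and $p$ is computed without those seeds, then $\langle p,q\rangle=0$. This holds because the sign change preserves the initial distribution and the limits are deterministic.

**(F2)** Programs on disjoint sets of coordinates do not interact, and their variables are independent. Indeed, the objectives are odd. By induction, every vector that a program multiplies by a matrix, and each factor of its links, changes sign when all its seeds do. By (F1), these vectors are unaffected by the links of the other program, and the Gaussians attached to the two programs by Theorem A.1 are uncorrelated.

**(F3)** Let $N_v^I$ be the number of paths from the input to $v$ whose other nodes lie in $I$. Let $N_v$ count all paths from the input to $v$, and let $M_v$ count the shortest paths from $v$ to the output. For fresh coordinates $x$ and $y$,
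$$\langle z_v^I(x),z_v(x)\rangle=\|a_v^I(x)\|^2=N_v^I,\qquad\|g_v(y)\|^2=M_v .$$
Moreover, the vectors $a_v(x)$ for different $v$ in a group are orthogonal. To see this, note that only the initial matrices act on these vectors, by (F1). Each path contributes a unit vector. Different paths contribute orthogonal vectors, as we see by changing the sign of a matrix on just one of them.

Our basic instruction is a *write*. Its pivot and target are the same non-output group $c$, and its objective is $R\sum_j\langle g_v(y_j),\chi_j\,a_v^I(x_0)\rangle$. Here $x_0$ is fresh, and the $\chi_j$ are even polynomials in other vectors $a_v^I(x_i)$. It adds the link $R\sum_jg_v(y_j)\chi_j\otimes z_v^I(x_0)$, together with links whose read vectors are the $z_v^I(x_i)$. By (F1) and (F3), afterwards
$$a_v(x_0/R)=N_v^I\sum_jg_v(y_j)\chi_j+O(1/R)\qquad(v\in c).\tag{B.1}$$
This approximation and those below hold in every $L^p$ with $p<\infty$, so they are preserved by products.

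Let $\mathcal S$ be the algebra of functions on non-output nodes generated by the indicators of groups and by all functions $v\mapsto\|a_v(x)\|^2$ after all programs. Call two nodes alike if all functions in $\mathcal S$ agree on them, and call the resulting classes *$\mathcal S$-colors*. The outputs form one more $\mathcal S$-color. There are finitely many nodes, so $\mathcal S$ consists of all functions that are constant on $\mathcal S$-colors. In particular, it is closed under limits, nonnegative roots, and division where the divisor is nonzero. Our aim is to show that this coloring is stable.

**Lemma B.4.** *Let $c$ be a non-output group.*

1. *Each $\mu\in\mathcal S$ can be approximated on $c$ by an even polynomial $\hat\mu$ in vectors $a_v(x_i)$ from programs on fresh coordinates.*
2. *The functions $N$, $M$ and $1_cN^I$ lie in $\mathcal S$. So does $1_c\|a^I(x)\|^2$ after any program.*

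*Proof.* Run $J$ copies of a program on fresh coordinates, and let $x_j$ be the copies of $x$. By (F2) and the law of large numbers,
$$\frac1J\sum_ja_v^I(x_j)^2\longrightarrow\|a_v^I(x)\|^2 .$$
Taking polynomials in such averages proves part 1.

The empty program gives $N\in\mathcal S$. A write with $\chi=1$ and fresh $y$ gives $1_cN^2M\in\mathcal S$, so $M\in\mathcal S$. Now let $\chi$ be the average above. By (B.1), $1_c(N^I\|a^I(x)\|^2)^2M\in\mathcal S$, and hence $1_cN^I\|a^I(x)\|^2\in\mathcal S$. For the empty program this gives $1_cN^I\in\mathcal S$. We can divide by it, because $a_v^I=0$ wherever $N_v^I=0$. ∎

A *register* at group $c$ is an input $x_0/R$ for which the matrices of $c$ have received a link with read vector $z_v(x_0)$, while $x_0$ was fresh. Its *value* is $(a_v(x_0/R))_{v\in c}$, extended by zero. At smaller depths it produces only vectors of size $O(1/R)$.

**Lemma B.5.** *Programs can perform the following operations to any accuracy. Each operation consumes its operands and leaves the other registers unchanged.*

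- *Noise: create two registers at $c$ with a common value $\ell$, independent of all earlier values, such that $\langle\ell_u,\ell_{u'}\rangle=N_u^4M_u1_{u=u'}$.*
- *Product: given an odd number of registers at $c$ with values $p^i$, and an $\mathcal S$-color $K\subseteq c$, create one with value $1_K\prod_ip^i$.*
- *Wiring: given a register with value $p$, an $\mathcal S$-color $L$, and a non-output group $c''$, create one with value $1_{c''}N\cdot S_Lp$.*

*Proof.* For noise, write with $\chi=a_v(x_1)a_v(x_2)$, where $x_1,x_2,y$ are fresh, and replace $x_0$ by the sum of two fresh coordinates. Both receive the value $N_vg_v(y)a_v(x_1)a_v(x_2)$. Its covariance follows from (F2) and (F3).

For a product, first write $J$ registers with values $Ng(y_j)$, for fresh $y_j$. This does not change $g_v(y_j)$ on $c$, since that vector depends only on deeper groups. Let $\mu=1_K/(N^2M)$, and write with
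$$\chi_j=\frac1J\,\hat\mu\cdot Ng(y_j)\cdot\prod_ip^i .$$
This polynomial is even. Since $\frac1J\sum_jg_v(y_j)^2\to M_v$, equation (B.1) gives the required value.

For wiring, let the operand be $x$, at group $c$, and let $c'$ be the group containing $L$. The result is zero unless $c$ and $c''$ have smaller depth than $c'$, so assume that they do. Let $I(c)$ consist of $c$ and all groups of smaller depth.

Suppose first that $c'$ is not the output group. Using Lemma B.4 and fresh coordinates, write a register $x_1$ at $c'$ with value $1_Lg(y_1)$. Then, for fresh $y$ and $x_0$, perform two instructions with pivot $c'$.

1. The target is $c'$, and the objective is $R\langle g_v(y),a_v^{I(c)}(x)\rangle$. This adds the link $Rg_v(y)\otimes z_v^{I(c)}(x)$, whose read vector approximates $(Ap)_v$.
2. The target is $c''$, and the objective is $\langle g_v(y),a_v^{I}(x_1)^2a_v^{I}(x_0)\rangle$, with $I=I(c'')$.

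At $u\in c''$, the second instruction adds a link with read vector $z_u(x_1)$, and also the link
$$\Big(\sum_{v\in c'}A_{vu}W_v^*\big[g_v(y)a_v^I(x_1)^2\big]\Big)\otimes z_u(x_0).$$
The bracketed vector changes sign with the seed of $y$. So the only parts of $W_v^*$ that act on it are $W_v^{0*}$ and the link from the first instruction. The register $x_0/R$ therefore has value
$$N_u\sum_{v\in c'}A_{vu}M_v\|a_v^I(x_1)\|^2\,z_v^{I(c)}(x)+O(1/R).$$
The coefficient $M_v\|a_v^I(x_1)\|^2$ approximates $1_L(v)(M_vN_v^I/N_v)^2$. By Lemma B.4, this is constant on $L$. If the constant is zero, no node of $L$ has a parent in $c''$, and the required value is zero. Otherwise we divide by the constant. If $c'$ is the output group, we do the same without the factor $a_v^I(x_1)^2$.

It remains to check that a waiting register is not disturbed. By the formulas above, the value of a register involves only its own seed and seeds that will not be used again. Every new read vector is produced by an operand, a new register, or an auxiliary program on fresh coordinates. By induction, it is computed without the seed of any other waiting register. Up to its own group, a waiting register sends into the matrices only vectors that change sign with its seed. By (F1), the new links do not act on them. ∎

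A *pattern* $F$ is a connected multigraph, with loops allowed, that has two roots and an Euler trail from the first root to the second. The roots may coincide. Each vertex $i$ has a non-output $\mathcal S$-color $K_i$, and each edge $e$ has an $\mathcal S$-color $L_e$. Define
$$t_F(u,u')=\sum_\varphi\prod_i1_{K_i}(\varphi(i))\prod_{e=ij}S_{L_e}(\varphi(i),\varphi(j)),$$
where $\varphi$ ranges over the maps from vertices to nodes that send the roots to $u$ and $u'$.

**Lemma B.6.** *For every pattern $F$, the functions $u\mapsto t_F(u,u)$ and $v\mapsto\sum_{u,u'}A_{vu}A_{vu'}t_F(u,u')$ lie in $\mathcal S$.*

*Proof.* Choose a spanning tree of $F$, rooted at the first root. Replace each remaining edge $ij$ by an edge from $i$ to a new leaf of color $K_j$. Create a noise pair, and put one copy on this leaf and the other on $j$. Create one more noise pair, put one copy on the second root, and call the other copy $p'$.

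Now work from the leaves to the root. At each vertex, apply wiring to the registers of its children, and multiply the results with the noises on that vertex. The degree conditions for an Euler trail say exactly that each product has an odd number of factors. Let $p$ be the value at the root.

In $p_up'_{u'}$, each noise occurs twice. Taking the expectation forces its two occurrences onto the same node, which restores the edges that we cut. The factors $N$ and $M$ are constant on colors. After dividing by a positive constant, we have $\langle p_u,p'_{u'}\rangle=t_F(u,u')$.

If the roots have different colors, the first function is zero. Otherwise it lies in $\mathcal S$, by polarization and passage to the limit.

For the second function, let the two registers be $x$ at $c$ and $x'$ at $c''$. The function vanishes on a group $c'$ unless $c'$ is deeper than both. For such a non-output group, perform the first wiring instruction on $x$. As $R\to\infty$,
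$$a_v^{I(c'')}(x'/R)\longrightarrow\big\langle z_v^{I(c)}(x),z_v^{I(c'')}(x')\big\rangle\,g_v(y)\qquad(v\in c').$$
By Lemma B.4 and passage to the limit, $1_{c'}\langle Ap,Ap'\rangle^2\in\mathcal S$. On $c'$, its nonnegative square root is the required function. ∎

**Lemma B.7.** *The $\mathcal S$-coloring is stable.*

*Proof.* By Lemma B.6, it suffices to show that the indicator of each orbit is a linear combination of the functions $t_F$. Take a pair in the orbit, and let $b_1,\dots,b_n$ be the nodes of its block. Choose a walk through the block that joins the pair and visits every node. Label each step $b_ib_j$ by a color $L$ with $S_L(b_i,b_j)>0$. This gives a pattern on $\{1,\dots,n\}$.

The entries of the matrices $S_L$ take finitely many nonnegative values. By interpolation, some polynomial in the squares $S_L(\varphi(i),\varphi(j))^2$ equals 1 if $S_L(\varphi(i),\varphi(j))=S_L(b_i,b_j)$ for all $i,j,L$, and equals 0 otherwise. Multiply the summand in $t_F$ by this polynomial. Each monomial only adds doubled edges, so we obtain a linear combination of patterns. Next, restrict to injective $\varphi$ by inclusion–exclusion. This identifies vertices, which preserves Euler trails.

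Up to a positive factor, the result counts the injections of the block that preserve the colors and all $S_L$, and that send the chosen pair to $(u,u')$. This count is constant on orbits. It is a positive multiple of the required indicator, plus a combination of indicators of orbits in larger blocks. Downward induction on the size of the block finishes the proof. ∎

Now we can prove the main theorem.

**Proof of Theorem 5.1.** Lemma B.1 gives (i) ⇒ (ii) and the necessity in part 2. The implication (ii) ⇒ (iii) is trivial.

Fix a class of $\equiv$. In one of its cells, choose a parent of the output. Let $K$ be its color under Algorithm 1, and let $c$ be its group. Isomorphisms of blocks preserve the property of being a parent of an output. So by (a), a cell contains a node of color $K$ exactly when it belongs to this class. By Lemma B.7, the $\mathcal S$-coloring refines the coloring of Algorithm 1, and hence $\mu=1_K/(NM)$ lies in $\mathcal S$.

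Write at $c$ with $R=1$, $\chi=\hat\mu$, and fresh $x_0,y$. Before this write, $\langle y,a_{\rm out}(x_0)\rangle=0$ by (F1). This quantity is affine in the matrices of $c$. Its gradient at $v$ is $\bar g_v(y)\otimes z_v(x_0)$, where $\bar g_v$ is defined like $g_v$ but with all paths to the output. As in (F3), $\langle\bar g_v(y),g_v(y)\rangle=M_v$. So after the write, in each cell $G$,
$$\langle y,a_{\rm out}(x_0)\rangle=\sum_{v\in c\cap G}N_vM_v\,\mathbb E\hat\mu_v .$$
This is arbitrarily close to $|K\cap G|$, which is at least 1 on the chosen class and is 0 elsewhere. Together with Lemma B.3, this proves (iii) ⇒ (i).

For part 2, run this program for every class $j$, on disjoint coordinates, obtaining $x_j$ and $y_j$. Let $y=\sum_jy_j$. For any signs $\varsigma_j$, put $x=\sum_j\varsigma_jx_j$. By (F2), the cross terms vanish. So if the approximations are accurate enough, $\langle y,a_{\rm out}(x)\rangle$ has sign $\varsigma_j$ on every cell of class $j$.

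Choose $q$ sign vectors so that the fraction with $\varsigma_j=-1$ is the error prescribed for class $j$. Use the corresponding pairs $(\epsilon x,y)$ for validation. Since $f(\epsilon x)/\epsilon\to a_{\rm out}(x)$, the nonlinear network gives the same signs for small $\epsilon$. These are finitely many strict inequalities, so by Lemma B.2 they also hold after an actual task. ∎
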